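# The Transmit Power Needed to Saturate the Gateway of a Fixed Wireless Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—When $n$ nodes send data to one gateway over unit-rate links, the max-min throughput is at most $1/n$. We ask two questions: (i) what is the least common transmit power at which multihop routing and scheduling attain this bound exactly? and (ii) how fast is the bound approached as the power grows? We consider evenly spread nodes in the plane, an interior gateway, a path loss exponent $\eta>2$, and one modulation scheme with SINR threshold $\beta>1$. There is a critical threshold $\beta_c$, which lies between 10.9 and 12 dB when $\eta=4$. Below it, a power independent of $n$ suffices. Above it, the required power is at least linear in $n$ and less than quadratic. Outside a bounded, at most countable set of thresholds, we identify the exact growth exponent by a variational formula, which also gives the rate of approach to $1/n$. For large $\beta$, the power saved by multihop over single-hop operation is unbounded if and only if $\eta\ge4$. Finally, with a second, sufficiently low power level, a power independent of $n$ suffices for every $\beta$.

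**Index Terms**—Capacity, gateway, mesh networks, multihop advantage, phase transition, transmit power.

## I. INTRODUCTION

An access network can do no better than keep its gateway receiving at all times. We call the gateway *saturated* when this is achieved with an equal share for every node.

Karnik, Iyer and Rosenberg [1] showed that the optimal throughput of a scheduled network is non-decreasing in the common transmit power. They also noted that single-hop operation is optimal once every node can reach the gateway. Their throughput curves [1, Fig. 4] rise steeply and then flatten: one reaches about 85% of its maximum with 20 dB less power than single-hop operation uses. This paper concerns the flat part of such curves.

- Q1. How does the least saturating power $P_{\rm sat}$ grow with the number of nodes?
- Q2. Below that power, what fraction of the time must the gateway be idle?

Constant-factor estimates of throughput cannot answer either question. The difficulty is that the relays around the gateway must be refilled while the gateway is receiving. Whether this is possible depends on cumulative interference at every distance from the gateway.

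We study uplink traffic in the signal-to-interference-and-noise ratio (SINR) model of [1], with $\eta>2$ and one threshold $\beta>1$. Nodes are evenly spread in the plane, and the gateway is interior unless stated otherwise. There are three contributions.

C1. We reduce Q1 and Q2 to a function $\Phi_\beta(s)$, defined by a single time slot in the continuous plane. It does not depend on the node placement. We evaluate it exactly for $s\ge\eta$ and bound it near $s=\eta/2$.

C2. We obtain the following picture for a common transmit power.

- $P_{\rm sat}$ is bounded for $\beta<\beta_c$, and lies between $cn$ and $Cn^{2-\epsilon}$ for $\beta>\beta_c$.
- For $\beta>\beta_c$ outside a bounded, at most countable set, one number $\gamma\in(\eta/2,\eta]$ answers both questions. We have $P_{\rm sat}=n^{\eta/\max(2,\gamma)+o(1)}$, and the idle fraction at powers $P$ polynomially smaller than $P_{\rm sat}$ is $P^{-\gamma/\eta+o(1)}$.
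- If $\eta\ge4$, multihop saves a polynomial factor in power over single-hop operation. If $\eta<4$ and $\beta$ is large, it saves only a constant factor.

C3. With two power levels in any fixed ratio greater than $\beta^3$, bounded power saturates the gateway for every $\beta$. This holds for a corner gateway as well.

Section II reviews related work, and Section III gives the model and the main results. Section IV specializes them to the parameters of [1]. Section V treats two power levels and corner gateways, and Section VI concludes. The proofs are in Section VII.

## II. RELATED WORK

We use the joint routing and scheduling program of [1]; see also Jain *et al.* [2]. Monotonicity in the transmit power is proved in [1] and by Behzad and Rubin [3]. The closest work is that of Rosenberg, Luo and Girard [4], [5], who quantify the advantage of multihop over single-hop operation by computation on particular networks. We determine how this advantage scales. To our knowledge, neither the critical threshold nor the exponents have been identified before.

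The bound $1/n$ is standard in work on many-to-one capacity. Duarte-Melo and Liu [6] give conditions for attaining it, and order-optimal schemes, in a model based on transmission and interference ranges. Chan, Liew and Chan [7] study the corresponding problem for IEEE 802.11. Our exponents arise from the summation of interference, which range-based models omit. Approximation algorithms for the SINR model, such as [8], [9], lose multiplicative factors in throughput and so cannot detect saturation.

Several ingredients are borrowed. Disjoint exclusion discs, and the square-root law they imply, are due to Gupta and Kumar [10]. Lemma 7.2 adapts their cell-based routing and scheduling. Our converse uses node potentials, as in the dual program of [1]. Section V uses a weak link nested inside a strong one, a device highlighted by Moscibroda, Wattenhofer and Weber [11].

## III. PROBLEM FORMULATION AND MAIN RESULTS

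### A. Assumptions and the Model

We identify the plane with $\mathbb C$ and write $B(r)=\{x:|x|\le r\}$. The gateway is at $0$, and each of the other $n$ nodes has one flow destined to it. Fix $d\in(0,1]$ and $a\ge1$.

- A1. The gain over distance $r$ is proportional to $r^{-\eta}$, with $\eta>2$. The noise power is positive. There is one modulation scheme, with rate 1 and SINR threshold $\beta>1$.
- A2. Any two nodes, including the gateway, are at distance at least $d$.
- A3. The nodes lie in a compact region $\Omega$ that is star-shaped about $0$, with $B(D)\subseteq\Omega\subseteq B(aD)$ for some $D\ge4$. Every point of $\Omega$ is within distance 1 of a node.

Square and hexagonal grids with a central gateway are examples. A2 and A3 give $n=\Theta(D^2)$.

Until Section V, all nodes use the same power $P$. We choose its unit so that $P=R^\eta$, where $R$ is the transmission range. Throughout, $b=\beta^{1/\eta}$.

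A link $(w,v)$ has sender $w$ and receiver $v$. Its *margin* in a set of links $I$ is
$$|w-v|^{-\eta}-\beta\sum_{(w',v')\in I\setminus\{(w,v)\}}|w'-v|^{-\eta}.\tag{1}$$
The set $I$ is *independent* if its links share no nodes and all margins are at least $R^{-\eta}$. This is the SINR condition.

As in [1], a schedule assigns time fractions to independent sets, and flows are fluid and may be split. Let $\lambda^*(P)$ be the max-min throughput, and put
$$\delta(P)=1-n\lambda^*(P),\qquad P_{\rm sat}=\inf\{P:\delta(P)=0\}.$$
Thus $\delta$ is the idle fraction of the gateway. Single-hop operation needs power $P_{\rm SH}=\max_x|x|^\eta=\Theta(n^{\eta/2})$, and $P_{\rm sat}\le P_{\rm SH}$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\eta,\beta,d,a$ and on other parameters fixed in a statement. They never depend on $n$, $P$ or the particular placement.

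### B. A Scale-Free Problem

A *pattern* is a finite set $X$ of links between arbitrary points of $\mathbb C$, such that the links of $X\cup\{(1,0)\}$ have distinct endpoints and positive margins. It describes what else can happen while the gateway receives from unit distance. For $s\ge1$ define
$$V_X(s)=\sum_{(w,v)\in X}\big(|v|^{-s}-|w|^{-s}\big),\qquad \Phi_\beta(s)=\sup_X V_X(s)\in[0,\infty].\tag{2}$$

*Remark:* Give a unit of data at $x$ the worth $|x|^{-s}$. The gateway link consumes worth at rate 1, and the links of $X$ create it at rate $V_X(s)$. The next two propositions show that comparing these rates governs the throughput. □

*Proposition 3.1:* Assume only A1 and A2. If $s>1$ and $\Phi_\beta(s)<1$, then for all $R\ge d$,
$$\delta\ge cR^{-s}-\frac Cn\sum_{i=1}^n i^{-s/2}.\tag{3}$$

*Proof:* See Section VII. □

*Proposition 3.2:* Assume A1–A3. Let $s\ge1$, and suppose that $\Phi_\beta>1$ throughout $[1,s]$.

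1. $\delta\le CR^{-s}$.
2. $\delta=0$ whenever $R^s\ge Cn$.
3. Suppose also that some one-link pattern $X_0=\{(w,v)\}$ has $|v|\le\min(1,|w|)$ and $V_{X_0}(s)>1$. Then $\delta=0$ whenever $R\ge C$.

*Proof:* See Section VII. □

### C. The Critical Exponent

Call a pattern *radial* if each of its links lies on a ray from $0$ with argument in $[0,\pi/4]$.

*Proposition 3.3:* The following hold, with constants depending only on $\eta$.

1. $\Phi_\beta(s)\ge(b-1)^{-s}-b^{-s}$, with equality for all $s\ge\eta$.
2. Some radial pattern $X$ has $V_X(s)>1$ for all $1\le s\le\eta/2+c\beta^{-1-2/\eta}$.
3. If $b\ge5$ and $\eta/2<s\le\eta$, then $\Phi_\beta(s)^2\le C\beta^{-1-2/\eta}/(s-\eta/2)$.

*Proof:* See Section VII. □

With $\inf\emptyset=\infty$, define
$$\gamma(\beta)=\inf\{s\ge1:\Phi_\beta(s)\le1\},\qquad \bar\gamma(\beta)=\inf\{s\ge1:\Phi_\beta(s)<1\}.\tag{4}$$
Raising $\beta$ only removes patterns, so both functions are non-increasing. Put
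$$\beta_c=\sup\{\beta:\gamma(\beta)=\infty\}.$$
Call $\beta>\beta_c$ *exceptional* if $\gamma(\beta)\ne\bar\gamma(\beta)$. For $p\ge1$, let $b_p\in(1,2)$ be the unique root of $(b-1)^{-p}-b^{-p}=1$.

*Proposition 3.4:*

1. $b_{\eta/2}^{\,\eta}\le\beta_c\le b_\eta^{\,\eta}$. In particular, $1<\beta_c<2^\eta$.
2. For $\beta>\beta_c$, with constants depending only on $\eta$,
$$\frac\eta2+c\beta^{-1-2/\eta}\le\gamma(\beta)\le\bar\gamma(\beta)\le\min\Big\{\eta,\ \frac\eta2+C\beta^{-1-2/\eta}\Big\}.$$
Moreover, $\Phi_\beta(s)<1$ for some $s\in(\eta/2,\eta]$.
3. There are at most countably many exceptional thresholds, and all are less than $(1+e^{2/\eta})^\eta$.

*Proof:* See Section VII. □

### D. The Saturating Power

The following is our main result.

*Proposition 3.5:* Assume A1–A3.

1. If $\beta<\beta_c$, then $P_{\rm sat}\le C$.
2. If $\beta>\beta_c$, then $cn\le P_{\rm sat}\le Cn^{2-\epsilon}$ for some $\epsilon>0$.
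3. Let $\beta>\beta_c$ be non-exceptional, and put $\gamma=\gamma(\beta)$ and $\sigma=\eta/\max(2,\gamma)$. Then
$$P_{\rm sat}=n^{\sigma+o(1)}.$$
Further, for each $\epsilon>0$, all sufficiently large $n$, and $1\le P\le n^{\sigma-\epsilon}$,
$$cP^{-\gamma/\eta-\epsilon}\le\delta(P)\le CP^{-\gamma/\eta+\epsilon}.$$

*Proof:* See Section VII. □

*Remark:* By Proposition 3.4, $\gamma/\eta\to1/2$ as $\beta\to\infty$. At high thresholds, the idle fraction therefore decays roughly as $P^{-1/2}$, whatever the value of $\eta$. Informally, a gateway receiving from unit distance tolerates on the order of $r^\eta$ senders at distance $r$. By the square-root law, these can carry an inward flow of order $r^{\eta/2}$. □

*Corollary 3.1:* Assume A1–A3.

1. If $\eta\ge4$, then for every $\beta>1$ there is $\epsilon>0$ with $P_{\rm SH}/P_{\rm sat}\ge cn^\epsilon$.
2. If $2<\eta<4$ and $\beta$ exceeds a constant depending only on $\eta$, then $P_{\rm SH}/P_{\rm sat}\le C$.

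*Proof:* See Section VII. □

## IV. NUMERICAL VALUES

The computations in [1] use $\eta=4$ and thresholds of 10, 20 and 25 dB. Here $b_2\approx1.883$ and $b_4\approx1.985$, so
$$10.9\text{ dB}<\beta_c<12\text{ dB}.$$
Any exceptional threshold is below $(1+\sqrt e)^4$, which is less than 17 dB. For an interior gateway we obtain the following.

| Threshold | $P_{\rm SH}$ | $P_{\rm sat}$, one level | Two levels (Section V) |
|---|---|---|---|
| 10 dB | $\Theta(n^2)$ | $O(1)$ | $O(1)$ |
| 20 or 25 dB | $\Theta(n^2)$ | $n^{4/\gamma+o(1)}$, with $1\le4/\gamma<2$ | $O(1)$ |

The lowest-rate scheme of [1] thus lies on the opposite side of the transition from the other two. We have not evaluated $\gamma$ numerically, and our constants are not optimized. The table describes growth with $n$ and does not predict the values for the small grids of [1].

## V. PRACTICAL ISSUES: POWER LEVELS AND GATEWAY POSITION

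Suppose each transmission may use power $P$ or $\theta P$, as in the two-level experiments of [1]. Each term of (1) is then multiplied by the relative power, 1 or $\theta$, of its sender. We continue to write $P=R^\eta$.

The grids in [1] have the gateway in a corner. We cover this case with the following alternative to A3.

- A3′. As A3, except that $\Omega$ lies in the closed first quadrant and need only contain the part of $B(D)$ in that quadrant.

*Proposition 5.1:* Assume A1, A2, and A3 or A3′. Fix $0<\theta<\beta^{-3}$. With the two levels $P$ and $\theta P$, we have $\lambda^*=1/n$ for all $P\ge C$.

*Proof:* See Section VII. □

*Remark:* For $\beta>\beta_c$, adding a *lower* power level therefore reduces the peak power needed for saturation by a factor of at least $cn$. □

*Proposition 5.2:* Assume A1, A2 and A3′, with one power level. For every $\beta>1$ there is $\epsilon>0$ such that $\delta(P)\le CP^{-1/2-\epsilon}$ for $P\ge1$, and $P_{\rm sat}\le Cn^{2-\epsilon}$. The lower bounds of Proposition 3.5 and both parts of Corollary 3.1 remain valid.

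*Proof:* See Section VII. □

## VI. CONCLUSION

For evenly spread nodes sending to an interior gateway with one power and one modulation scheme, the cost of saturation changes abruptly at a critical SINR threshold. Bounded power suffices below it, and at least linear power is necessary above it. A second, sufficiently low power level removes this growth.

We have not settled the behavior at $\beta_c$ itself, whether exceptional thresholds exist, or the exact exponent for a corner gateway. Downlink traffic and rate adaptation are natural further cases.

## VII. PROOFS

### A. The Converse

*Lemma 7.1:* Let $s>1$. Under A2, every independent set $I$ that avoids the gateway satisfies $\sum_{(w,v)\in I}(|v|^{-s}-|w|^{-s})\le C$.

*Proof:* Take two links $(w,v),(w',v')\in I$, of lengths $\ell,\ell'$. By (1), $|w'-v|\ge b\ell$, so $|v-v'|\ge b\ell-\ell'$. Averaging with the symmetric inequality gives $|v-v'|\ge(b-1)(\ell+\ell')/2$.

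For each link put $m=\min(\ell,|v|)\ge d$, and draw the disc of radius $\min(b-1,1)\,m/2$ about $v$. These discs have disjoint interiors, and their points satisfy $|v|/2\le|x|\le3|v|/2$. Also,
$$|v|^{-s}-|w|^{-s}\le sm|v|^{-s-1}\le(s/d)\,m^2|v|^{-s-1}.$$
The sum is therefore at most $C\int_{|x|\ge d/2}|x|^{-s-1}dx$. This area integral is finite because $s>1$. □

*Proof of Proposition 3.1:* Take an optimal solution in which every flow has rate exactly $\lambda^*$ and no data leaves the gateway. Subsets of independent sets are independent, so we may assume that each link is active for a time equal to its flow. Let $\alpha_I$ be the time fractions, allowing $I=\emptyset$. The sets containing a link into the gateway have total time $1-\delta$.

Put $g(x)=|x|^{-s}$ for $x\ne0$, and $g(0)=0$. Flow conservation gives
$$\lambda^*\sum_xg(x)=\sum_I\alpha_I\sum_{(w,v)\in I}\big(g(w)-g(v)\big).$$
If $(u,0)\in I$, then $|u|\le R$, and dividing the other links of $I$ by $u$ gives a pattern. The inner sum is then at least $(1-\Phi_\beta(s))R^{-s}$. For every other $I$, it is at least $-C$ by Lemma 7.1. Since $\lambda^*\le1/n$ and $R\ge d$,
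$$\frac1n\sum_xg(x)\ge(1-\Phi_\beta(s))R^{-s}-(C+d^{-s})\delta.$$
By A2, the $i$th nearest node to the gateway has modulus at least $c\sqrt i$. This gives (3). □

### B. The Construction

We first show how to move data far from the gateway while causing little interference near it. All sectors have apex $0$.

*Lemma 7.2:* Let $M\ge4$ and $2M\le\rho\le D/2$. Let $\mu,\nu$ be distributions of data, of equal total mass, on the nodes of modulus at least $\rho$. Suppose each gives mass at most $W/M$ to every sector of angle $1/M$. Then $\mu$ can be moved to $\nu$ in time at most $CW/M$, using sets of node-disjoint links in which:

1. all endpoints have modulus at least $\rho/2$;
2. all margins are at least $cM^\eta\rho^{-\eta}$;
3. the senders satisfy $\sum_w|w-y|^{-\eta}\le CM^2\rho^{-\eta}$ for every $y\in B(\rho/4)$.

The constants depend only on $\eta$ and $\beta$.

*Proof:* Tile the plane by closed squares of side $\ell=\rho/M\ge2$. For each square meeting $\Omega\cap\{|x|\ge\rho\}$, choose a point of the intersection. A node nearest to that point is the square's *representative*.

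Couple $\mu$ and $\nu$ arbitrarily. Data going from $x$ to $x'$ is spread uniformly over $r\in[\rho,2\rho]$. It is assigned the curve that runs radially from $x$ to modulus $r$, along that circle, and radially to $x'$. This curve lies in $\Omega\cap\{|x|\ge\rho\}$.

Among the squares that the curve meets, choose a chain of distinct, consecutively touching squares from $x$ to $x'$. Route the data from $x$ through their representatives to $x'$, omitting hops of length zero. Charge the first hop to the first square, and every other hop to the square that its sender represents. A route charges at most two hops to any square. Both endpoints of a hop are within $3\ell$ of the center of the square charged, and have modulus at least $\rho-1$. This gives 1).

Each square used lies in a sector of angle $4/M$, so radial segments of total mass at most $8W/M$ meet it. The total mass is at most $7W$, and at most a fraction $\sqrt2/M$ of the circles meet the square. Hence the load charged to any square is at most $CW/M$.

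Color the squares by their two coordinates modulo an integer $m\ge12$. Serve the $m^2$ colors in turn, with each square of the current color performing one hop at a time. Simultaneous hops are node-disjoint. Each has margin at least
$$(6\ell)^{-\eta}-\beta\sum_{p\in\mathbb Z^2\setminus\{0\}}(m\ell|p|/2)^{-\eta}\ge\tfrac12(6\ell)^{-\eta}$$
for a suitable $m=m(\eta,\beta)$. This gives 2) and the time bound.

Finally, the discs of radius $\ell\le\rho/4$ about simultaneous senders are disjoint, and $|w-y|\ge|w|/2$. The sum in 3) is thus at most $C\ell^{-2}\int_{|x|\ge\rho/4}|x|^{-\eta}dx\le CM^2\rho^{-\eta}$. □

*Proof of Proposition 3.2:* We run rotated copies of patterns at all scales up to a constant multiple of $R$, and use Lemma 7.2 to supply the outermost ones. If $R\ge aD$, single-hop operation gives $\delta=0$. We therefore assume $R<aD$.

*Step 1: Patterns.* The relatively open sets $\{q:V_X(q)>1\}$ cover $[1,s]$. By compactness, there are finitely many patterns $X_j$ and a continuous partition of unity $(\chi_j)$ on $[1,s]$ such that
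$$\sum_j\chi_j(q)\big(V_{X_j}(q)-1\big)\ge\zeta>0\qquad(1\le q\le s).\tag{5}$$
In case 3), we include $X_0$ and arrange that $\chi_0(s)=1$.

Let $k$ bound the number of links in each $X_j\cup\{(1,0)\}$. Choose $A\ge2$ so that all their nonzero endpoints have modulus in $[1/A,A]$.

For $y\in\Omega$, let $[y]$ be the nearest node, with ties broken by a fixed order. Define
$$I_j(z)=\{([z],0)\}\cup\{([zw],[zv]):(w,v)\in X_j\}.$$
Rounding changes each distance by at most 2, and patterns have positive margins. Hence there are $z_0\ge2A$ and $\epsilon_0>0$ such that, for $z_0\le|z|\le D/A$, the links of $I_j(z)$ are node-disjoint and have margins at least $2\epsilon_0|z|^{-\eta}$.

Put
$$S=R\min\{\epsilon_0^{1/\eta},1/(aA)\},\qquad\rho=S/(2A).$$
Then $AS\le D$ and $\epsilon_0S^{-\eta}\ge R^{-\eta}$. Below we choose constants $L$ and then $K$. We may assume that $S$ is large in terms of all these constants, since bounded $R$ is absorbed by the constants in 1)–3).

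*Step 2: A schedule over all scales.* Let $t_0=\ln z_0$, $t_1=\ln S$ and $t_2=\ln(S/K)-1$. Let $q(t)$ equal $s$ for $t\le t_2-L$, equal 1 for $t\ge t_2$, and be linear in between. For $t\in[t_0,t_1]$ put
$$f(t)=\exp\int_{t_0}^tq(t')\,dt',\qquad f_j(t)=\chi_j(q(t))f(t),$$
and set $f_j=0$ elsewhere.

Activate $I_j(e^{t+i\varphi})$ for time $f_j(t)\,dt\,d\varphi/2\pi$. Only finitely many distinct link sets occur, so this is an ordinary schedule. We call it the *cascade*. The gateway receives throughout its length
$$T=\int_{t_0}^{t_1}f(t)\,dt\ge cS^s,\tag{6}$$
where the inequality comes from integrating over $[t_2-L-1,t_2-L]$.

Since $q\ge1$, we have $T\le f(t_1)$. On $[t_2,t_2+1]$ we have $f\ge f(t_1)/(eK)$. Therefore
$$\text{the cascade spends time at least }T/(eK)\text{ at scales }|z|\le S/K.\tag{7}$$

*Step 3: Balance.* The measure $dt\,d\varphi$ is invariant under multiplication by a nonzero complex number. Hence the time for which a node $x\ne0$ receives, minus the time for which it sends, equals
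$$\int_{[e^{t+i\varphi}]=x}E(t)\,\frac{dt\,d\varphi}{2\pi},$$
where
$$E(t)=\sum_j\Big(\sum_{(w,v)\in X_j}\big(f_j(t-\ln|v|)-f_j(t-\ln|w|)\big)-f_j(t)\Big).$$

The function $q$ has Lipschitz constant at most $s/L$. Thus, as $L\to\infty$,
$$f_j(t-u)/f(t)-\chi_j(q(t))e^{-uq(t)}\to0,$$
uniformly in $K$, $S$, $|u|\le\ln A$ and $t\in[t_0+\ln A,\,t_1-\ln A]$. By (5), we can fix $L$ so that $E\ge0$ on this interval.

Consequently, a node can send more than it receives only if it is *inner*, meaning $|x|<Az_0+1$, or *outer*, meaning $|x|>S/A-1$. For large $S$, inner nodes have modulus less than $\rho$, and outer nodes have modulus at least $\rho$. Inner nodes send only when $|z|\le A(Az_0+2)$. Since $f(t)\le e^{s(t-t_0)}$, their total sending time is at most a constant $C_0$.

In case 3), we also have $E(t)\ge0$ for all $t\le t_0+\ln A$. Indeed, only $X_0=\{(w,v)\}$ contributes there. If $t<t_0+\ln|v|$, every term vanishes because $|v|\le\min(1,|w|)$. Otherwise,
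$$E(t)\ge e^{s(t-t_0)}\big(|v|^{-s}-|w|^{-s}-1\big)>0.$$
So in case 3), no inner node sends more than it receives.

Now regard the link activation times as a flow. Decompose it into cycles and paths from nodes of net outflow to nodes of net inflow. Keep only the paths ending at the gateway, which carry $T$ in total. Let $T_{\rm in}\le C_0$ be the amount starting at inner nodes; in case 3) it is zero. Let $\nu(x)$ be the amount starting at an outer node $x$. This is at most the sending time of $x$.

*Step 4: Supplying the outer nodes.* Let $F$ be the set of nodes of modulus at least $\rho$. Since $\rho\le D/8$, A3 gives $|F|\ge cD^2$. Let $\mu$ put mass
$$\Lambda=(T-T_{\rm in})/|F|$$
on each node of $F$.

For $4\le M\le\rho/2$, Lemma 7.2 applies with $W=CT$, where $C$ is independent of $K$ and $M$. For $\mu$, this holds because a sector of angle $1/M$ contains at most $C(D^2/M+D)\le CD^2/M$ nodes, by A2. For $\nu$, the unrounded senders have uniformly distributed arguments and total time at most $kT$. Rounding to a node of $F$ changes an argument by at most $\arcsin(1/\rho)\le1/M$.

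Take $M=C_1K$, with $C_1$ independent of $K$ and so large that the schedule of Lemma 7.2 has length at most $T/(eK)$. By (7), we can run it concurrently with the part of the cascade where $|z|\le S/K$. We check that the combined sets are independent when $K$ is large.

For $K\ge16A^2$, the active cascade nodes lie in $B(AS/K+1)\subseteq B(\rho/4)$, so no node is shared. The margin of a cascade link falls by at most
$$C\beta M^2\rho^{-\eta}\le C'K^2S^{-\eta}\le\epsilon_0K^\eta S^{-\eta}\le\epsilon_0|z|^{-\eta}.$$
Here $C'$ is independent of $K$, and the middle inequality holds for large $K$ because $\eta>2$. The remaining margin is at least $\epsilon_0S^{-\eta}\ge R^{-\eta}$. A link from Lemma 7.2 retains margin at least
$$(cM^\eta-\beta k4^\eta)\rho^{-\eta}\ge R^{-\eta},$$
again for large $K$. Fix such a $K$.

*Step 5: Accounting.* In time $T$, the combined schedule delivers $\Lambda$ from every node of $F$. The remaining nodes are within distance $\rho\le R$ of the gateway. Let each of them send $\Lambda$ directly, one at a time. Every node has then delivered $\Lambda$, in total time $n\Lambda+T_{\rm in}\ge T$. Hence
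$$\delta\le T_{\rm in}/T.$$
By (6), this proves 1). It also proves 3), where $T_{\rm in}=0$.

If $R^s\ge Cn$ with $C$ large, then (6) gives $\Lambda\ge(T-C_0)/n\ge C_0$. Each inner node can then fill the paths that start at it with its own data, and send only the remainder directly. The total time falls to $n\Lambda$, which proves 2). □

### C. The Function $\Phi_\beta$

The margin conditions show that every pattern satisfies
$$\sum_{(w,v)\in X}(b/|w|)^\eta<1,\qquad b|w-v|<|v-1|\quad\text{for each }(w,v)\in X.\tag{8}$$
In particular, $|w|>b$ and $b(|w|-|v|)<|v|+1$. Hence
$$|v|>\frac{b|w|-1}{b+1}>\frac{b-1}{b}\,|w|>b-1.\tag{9}$$

*Proof of Proposition 3.3:*

1) For every $\xi>0$, the single link
$$w=-(b+\xi),\qquad v=-(b-1+\xi)\tag{10}$$
is a pattern. Letting $\xi\to0$ gives the lower bound. Conversely, (9) gives
$$V_X(s)\le\big((b-1)^{-s}-b^{-s}\big)\sum_{(w,v)\in X}(b/|w|)^s.$$
For $s\ge\eta$, the last sum is less than 1 by (8).

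2) Let $J\ge\beta$ be an integer. For $1\le j\le J$ put
$$r_j=4^j(8\beta J)^{1/(\eta-2)},\qquad m_j=\Big\lfloor\frac{r_j^{\eta/2}}{\sqrt{2\beta J}}\Big\rfloor,\qquad\Delta_j=\frac{r_j}{m_j}.$$
The quantity inside the floor is at least $2r_j$. So $m_j$ is at least half that quantity, and $\Delta_j\le1$.

Group $j$ has $m_j^2$ senders on a grid of spacing $\Delta_j$ in $[r_j,2r_j)\times[0,r_j)$. Each sends radially inward over distance $\ell_j=\kappa\Delta_j/b$, where $\kappa\le1/4$ is chosen below.

The gateway link has positive margin, because $\sum_jm_j^2r_j^{-\eta}\le1/(2\beta)$. Consider a receiver in group $j$. It is at distance at least 1 from the point $1$, and at least $r_i/2$ from every sender in a group $i\ne j$. These senders contribute at most $1+2^\eta$ to the sum in (1). The other senders of group $j$ contribute at most $C\Delta_j^{-\eta}$, since $\eta>2$. As $\Delta_j\le1$, the margin is at least $\beta(\kappa^{-\eta}-C)\Delta_j^{-\eta}$. This is positive for a suitable $\kappa=\kappa(\eta)$, so we have a radial pattern.

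Let $\epsilon=1/\ln(3r_J)$ and $1\le s\le\eta/2+\epsilon$. Senders in group $j$ have modulus at most $3r_j$. The group therefore contributes to $V_X(s)$ at least
$$m_j^2\ell_j(3r_j)^{-\eta/2-1-\epsilon}\ge\frac{c}{b\sqrt{\beta J}}.$$
Thus $V_X(s)\ge c\sqrt{J/(\beta b^2)}$, which exceeds 1 for $J=\lceil C\beta b^2\rceil$. Finally, $\ln(3r_J)\le CJ$, so $\epsilon\ge c\beta^{-1-2/\eta}$.

3) Put $\epsilon=s-\eta/2$, and write $\ell=|w-v|$ for the length of a link. By (8), $(b-1)\ell<|w|+1\le2|w|$. Thus $\ell\le|w|/2$, and $|v|^{-s}-|w|^{-s}\le C\ell|w|^{-s-1}$.

Any two senders satisfy $|w-w'|>(b-1)\max(\ell,\ell')$. The discs of radius $(b-1)\ell/4\le|w|/2$ about the senders are therefore disjoint. It follows that
$$\sum\ell^2|w|^{-2-2\epsilon}\le\frac C{b^2}\int_{|x|\ge1}|x|^{-2-2\epsilon}dx\le\frac{C}{b^2\epsilon}.$$
By the Cauchy–Schwarz inequality and (8),
$$V_X(s)\le C\Big(\sum|w|^{-\eta}\Big)^{1/2}\Big(\sum\ell^2|w|^{-2-2\epsilon}\Big)^{1/2}\le\frac C{\sqrt{\beta b^2\epsilon}}.\qquad\square$$

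*Lemma 7.3:* If $1<\beta'<\beta$, there is $\xi>0$ such that $\Phi_{\beta'}(s)\ge(1+\xi)^s\Phi_\beta(s)$ for all $s\ge1$.

*Proof:* In a pattern for $\beta$, (8) gives $b-1<|w-1|\le(1+1/b)|v-1|$. So all receivers, including the gateway, are bounded away from the point $1$, uniformly over patterns. Moving the sender at $1$ to $1+\xi$ therefore changes its distance to each receiver by a factor $1+O(\xi)$.

For small $\xi<b-1$, depending only on $\beta,\beta',\eta$, the endpoints remain distinct and all margins at threshold $\beta'$ are positive. Dividing all points by $1+\xi$ gives a pattern for $\beta'$ whose value is $(1+\xi)^s$ times the original value. □

*Proof of Proposition 3.4:* Write $h(s)=(b-1)^{-s}-b^{-s}$. This is decreasing in $b$. When $b<2$, it is increasing in $s$.

1) If $b<b_{\eta/2}$, then $h>1$ on $[\eta/2,\infty)$. Parts 1) and 2) of Proposition 3.3 then give $\gamma=\infty$. If $b\ge b_\eta$, then $\Phi_\beta(\eta)=h(\eta)\le1$, so $\gamma\le\eta$.

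2) If $b<b_\eta$, then $\Phi_\beta>1$ on $[\eta,\infty)$. Together with the preceding case, this shows that $\gamma\le\eta$ whenever $\gamma$ is finite.

The function $\Phi_\beta$ is a supremum of continuous functions, so $\{s:\Phi_\beta(s)\le1\}$ is closed. Thus $\Phi_\beta(\gamma(\beta))\le1$ whenever $\gamma(\beta)$ is finite. For $\beta_c<\beta'<\beta$, Lemma 7.3 now gives
$$\Phi_\beta(\gamma(\beta'))<1,\qquad\gamma(\beta)\le\bar\gamma(\beta)\le\gamma(\beta')\le\eta.\tag{11}$$
The lower bound on $\gamma$ is Proposition 3.3(2). The remaining upper bound on $\bar\gamma$ follows from Proposition 3.3(3) for large $\beta$. For bounded $\beta$, it follows from (11) by enlarging $C$.

3) By (11), an exceptional threshold is a discontinuity of the monotone function $\gamma$. There are at most countably many of these.

Now let $b\ge1+e^{2/\eta}$ and $s>\gamma=\gamma(\beta)$. In computing $\Phi_\beta(s)$, we may discard links with $|v|\ge|w|$. Each remaining link contributes $\int_{|v|}^{|w|}sr^{-s-1}dr$, and (9) gives $r\ge e^{2/\eta}\ge e^{1/\gamma}$. Comparing the integrands at $s$ and at $\gamma$,
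$$\Phi_\beta(s)\le\frac s\gamma e^{1-s/\gamma}\,\Phi_\beta(\gamma)<1.$$
Hence $\bar\gamma=\gamma$. □

### D. The Scaling Laws

*Proof of Proposition 3.5:*

1) Here $\Phi_\beta>1$ on $[1,\infty)$, and $b<2$. For $\xi<2-b$, the pattern (10) has $|v|<1<|w|$, so its value exceeds 1 for large $s$. Apply Proposition 3.2(3).

For the other parts, we record two consequences of the earlier propositions. If $1\le s<\gamma$, Proposition 3.2 and $P_{\rm sat}\le P_{\rm SH}$ give
$$P_{\rm sat}\le Cn^{\eta/\max(2,s)},\qquad\delta(P)\le CP^{-s/\eta}.\tag{12}$$
If $\Phi_\beta(s)<1$, then $s>\eta/2>1$. Saturation requires $R\ge d$, so setting $\delta=0$ in (3) gives
$$P_{\rm sat}\ge\begin{cases}cn^{\eta/\max(2,s)},&s\ne2,\\ c(n/\ln n)^{\eta/2},&s=2.\end{cases}\tag{13}$$

2) Use (12) with $s\in(\eta/2,\gamma)$. Use (13) with the value $s\le\eta$ supplied by Proposition 3.4(2).

3) Since $\bar\gamma=\gamma$, both (12) and (13) apply with $s$ arbitrarily close to $\gamma$. This gives the exponent of $P_{\rm sat}$ and the upper bound on $\delta$.

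For the lower bound, note that $\sigma\gamma/\eta=\min(1,\gamma/2)$. Choose $s\ge\gamma$ with $\Phi_\beta(s)<1$, so close to $\gamma$ that
$$s/\eta\le\gamma/\eta+\epsilon,\qquad(\sigma-\epsilon)s/\eta<\min(1,\gamma/2).$$
The subtracted term in (3) is at most $Cn^{-\min(1,\gamma/2)}\ln n$. For large $n$ and $P\le n^{\sigma-\epsilon}$, this is less than half the first term. □

*Proof of Corollary 3.1:* By Proposition 3.3(2), (12) holds for some $s>\eta/2$, whatever the value of $\beta$. If $\eta\ge4$, then $s>2$, which proves 1). If $\eta<4$, fix $s\in(\eta/2,2)$. Proposition 3.3(3) gives $\Phi_\beta(s)<1$ for large $\beta$, and (13) proves 2). □

### E. Two Power Levels and Corner Gateways

*Lemma 7.4:* Proposition 3.2 remains valid with two power levels, if the links of a pattern may use either level and the link $(1,0)$ uses the higher one. With one or two levels, it also holds under A3′ if $\Phi_\beta$ and $X_0$ are restricted to radial patterns.

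*Proof:* With two levels, use the higher one in Lemma 7.2 and for the direct transmissions. The proof uses only that patterns have positive margins, that margins scale as $|z|^{-\eta}$, and that relative powers are at most 1. All three facts still hold.

Under A3′, take $\varphi$ uniform on $[0,\pi/2)$. For $z=e^{t+i\varphi}$ and a nonzero pattern point $p$, replace $zp$ by the point of modulus $|z||p|$ and argument $(\varphi+\arg p)\bmod\pi/2$.

An angular difference $\psi\le\pi/4$ becomes either $\psi$ or $\pi/2-\psi\ge\psi$. Points on a common ray remain on a common ray. Relative to scaling by $|z|$, link lengths are therefore unchanged and no distance decreases. So the margin bounds of Step 1 hold.

Each point still has a uniformly distributed argument. Steps 2–5 therefore hold with the angular measure renormalized. In Lemma 7.2, take the arcs inside the quadrant. □

*Proof of Proposition 5.1:* Put $\tau=\theta^{1/\eta}<b^{-3}$. A low-power link $(w,v)$ with real $0<v<w<1$ is a pattern exactly when
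$$w>b\tau,\qquad w-v<\tau(1-v)/b.$$
Both conditions become equalities at $w=b\tau$ and $v=\tau(b^2-1)/(b-\tau)$. These values satisfy $0<v<w<1$ and
$$\frac1v-\frac1w=\frac{1-b\tau}{b\tau(b^2-1)}>1,$$
because $b^3\tau<1$. Increase $v$ slightly, and then increase $w$ by a still smaller amount. This gives a radial one-link pattern $X_0$ with $v<w<1$ and $V_{X_0}(1)>1$. Apply Proposition 3.2(3) with $s=1$, using Lemma 7.4. □

*Proof of Proposition 5.2:* Proposition 3.3(2) and Lemma 7.4 give (12) for some $s>\eta/2$. This proves both upper bounds and part 1) of Corollary 3.1. The remaining assertions use only $P_{\rm SH}=\Theta(n^{\eta/2})$, the properties of $\Phi_\beta$, and Proposition 3.1, which does not assume A3. □
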